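\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\begin{center}
{\Large\bf Compressed empirical likelihood for massive data, with the optimal number of weights for a mean}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}\noindent{\bf Abstract}

Empirical likelihood (EL) uses one weight per observation. This paper asks how many weights are needed to reproduce the EL ratio itself, and not only its limiting distribution. We propose a compressed empirical likelihood (CEL) method for estimating functions that are linear in finitely many features of the data, such as those polynomial in the parameter. For every data set, CEL reproduces the negative log EL ratio, truncated at a level $T$, to within $\eps$ at all parameter values. Its number of weights has a bound that is free of the sample size $N$. In exact arithmetic it needs one pass over the data, and summaries from different servers merge with no further loss. For a mean of fixed dimension $d$, with $L=\log(1/\eps)$, the number of weights is at most of order
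\[
\min\Big\{N,\ T+\Big(\frac{L}{\log(2+L^d/T)}\Big)^{d}\Big\}.
\]
We prove that this order is optimal in the worst case if $d\ge4$ or $T\le L^d$, and give a corresponding lower bound in bits for summaries of any form. Bounded, nondegenerate analytic estimating functions on a cube need only a polylogarithmic number of weights at a fixed level. In contrast, for a mean with $d\ge5$, grouped EL with a large number $n$ of equal groups stays at distance at least $c/n$ from every Wald statistic, however the groups are chosen.

\vspace{1cm}\noindent{\bf KEY WORDS:} coreset; distributed computation; estimating equation; lower bound; nonparametric likelihood.

\section{Introduction}

Owen \cite{owen88} introduced empirical likelihood (EL) to obtain likelihood-based confidence regions without a parametric model, and Qin and Lawless \cite{ql} developed it for estimating equations. Its appeal goes beyond the chi-square limit, which the Wald statistic also has. The shape of an EL region follows the data, and a Bartlett correction reduces its coverage error to order $N^{-2}$ under regularity conditions \cite{dhr,owen01}. A statistic that only shares the first order limit of EL need not have these properties.

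EL is expensive when $N$ is large. Every value of the parameter requires an optimization over $N$ weights, and every step of that optimization reads all the data. The difficulty is greater when the observations arrive as a stream or are held on many servers.

Several methods lower this cost by dividing the sample and combining local results \cite{jl,mwz,ll}. Wang and Xiong \cite{wx} take a different route. Their grouped empirical likelihood (GEL) splits the sample into $n$ groups and gives equal weights to the members of a group. They show that GEL has the first order asymptotics of EL as $n\to\infty$, recommend about one hundred groups, and suggest a general principle that EL needs far fewer parameters than observations. Their work raises two questions. Can a problem with few weights reproduce the EL ratio itself? If so, how many weights are necessary?

We answer the first question by a compressed empirical likelihood (CEL) method. It keeps a bounded number of observations unchanged and replaces the others by a weighted subset with the same low order moments. Suppose that the estimating function is linear in finitely many features, as it is for means, linear regression and instrumental variables. Then CEL reproduces the negative log EL ratio up to a level $T$, with error at most $\eps$, at all parameter values (Theorem \ref{t:main}). The guarantee is deterministic. It holds for data with arbitrary outliers, in any order and with any allocation to servers, and the size bound does not involve $N$. Theorem \ref{t:analytic} extends the method to bounded and nondegenerate analytic estimating functions, at a cost polylogarithmic in $N$.

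We answer the second question for a mean of fixed dimension $d$. Theorem \ref{t:opt} determines the worst-case number of weights up to a constant factor, jointly in $N$, $T$ and small $\eps$, when $d\ge4$ or $T\le\log^d(1/\eps)$. At any fixed level $T$ and in every dimension, the answer is the smaller of $N$ and
\[
\Big(\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big)^d .
\]
Thus $O((\log N/\log\log N)^d)$ weights reproduce EL to any fixed negative power of $N$. Theorem \ref{t:gel} shows that equal groups behave very differently. If $d\ge5$, no choice of $n$ equal groups, for large $n$, brings GEL closer to EL than $c/n$ minus the distance from EL to the Wald statistic.

The ingredients of the construction have a history. Moment-matched weighted samples underlie data squashing \cite{dumouchel,owen03}, and can be computed by Carath\'eodory reduction \cite{lyons,mjf}. Polynomial approximation of a log-likelihood gives approximate sufficient statistics for generalized linear models \cite{hab}. Peeling layers to guard against outliers comes from \cite{ahy}, and \cite{cww} bounds the number of observations that can be influential for a truncated quadratic loss. Related work on the dual objective of EL includes moment-based bounds for betting \cite{rb} and a portfolio algorithm with memory independent of the horizon \cite{port}; these concern confidence sequences and regret. To our knowledge, no earlier summary of size free of $N$ reproduces the EL ratio for every data set, and no matching lower bound was known.

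Section \ref{s:el} reviews EL and defines the measure of accuracy. Section \ref{s:cel} presents CEL. Sections \ref{s:two} and \ref{s:dist} treat two samples and distributed data. Section \ref{s:opt} gives the lower bounds, and Section \ref{s:con} concludes. The proofs are collected in the Appendix.

\section{Empirical likelihood}\label{s:el}

It is convenient to allow weighted observations. Let $\nu=\sum_{j=1}^n w_j\delta_{y_j}$, where $y_j\in\R^r$, $w_j>0$ and $\sum_jw_j=W$. For a probability vector $\pi$, put
\[
\cK_\nu(\pi)=\sum_{j=1}^n w_j\log\frac{w_j}{W\pi_j},\qquad \mu_\pi=\sum_{j=1}^n\pi_jy_j .
\]
The negative log EL ratio for the mean is
\begin{equation}\label{dual}
\ell_\nu(\mu)=\inf_{\pi:\ \mu_\pi=\mu}\cK_\nu(\pi)
=\sup_{\lambda\in\R^r}\sum_{j=1}^n w_j\log\{1+\lambda^\top(y_j-\mu)\},
\end{equation}
where the logarithm of a nonpositive number is $-\infty$. We use the following standard facts \cite[Chapter 3]{owen01}, whose proofs are the same with weights. The function $\ell_\nu$ is convex and nonnegative, and vanishes at the weighted mean. It is finite exactly on the relative interior of the convex hull of the $y_j$. There it is continuous and both extrema in \eqref{dual} are attained. It tends to infinity at the relative boundary.

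Let $X_1,\dots,X_N$ be the observations, and let $g(x,\theta)\in\R^r$ be an estimating function with $\theta\in\Theta\subset\R^p$. Write $\ell(\theta)=\ell_\nu(0)$ with $\nu=\sum_i\delta_{g(X_i,\theta)}$. Then $2\ell(\theta)$ is the usual statistic $-2\log R(\theta)$.

Inference at a given confidence level uses $\ell$ only where it lies below a critical value. For $T\ge1$ we therefore measure accuracy by
\[
\Delta_T(\tilde\ell,\ell)=\sup_\theta\big|\min\{\tilde\ell(\theta),T\}-\min\{\ell(\theta),T\}\big| .
\]
If $\Delta_T(\tilde\ell,\ell)\le\eps$, then for every $t<T-\eps$,
\begin{equation}\label{sandwich}
\{\theta:\ell(\theta)\le t-\eps\}\subset\{\theta:\tilde\ell(\theta)\le t\}\subset\{\theta:\ell(\theta)\le t+\eps\}.
\end{equation}
Truncation commutes with taking an infimum, so the same bound holds after any nuisance parameter is profiled out. The Qin--Lawless statistic $\ell(\theta_0)-\inf_\theta\ell(\theta)$ is reproduced to within $2\eps$ whenever $\ell(\theta_0)\le T-\eps$.

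\section{Compressed empirical likelihood}\label{s:cel}

The main result of this section needs one condition, which concerns only the form of $g$.

\medskip\noindent{\bf Condition 1.} $g(x,\theta)=A(\theta)h(x)$, where $A(\theta)$ is an $r\times s$ matrix and the first coordinate of $h(x)\in\R^s$ equals one.
\medskip

No regularity of $A$ or $h$ is required. Every $g$ that is polynomial in $\theta$ has this form, including all the examples in \cite{wx}. For a $d$-dimensional mean, $h(x)=(1,x^\top)^\top$ and $s=d+1$.

An observation enters \eqref{dual} through $\log(1+u)$, with $u$ linear in $h(x)$. If $u$ is small, only the first few powers of $u$ matter. The task is to identify, before $\theta$ and $\lambda$ are known, the observations for which $u$ may be large. Leverage scores in the full sample do not suffice, because EL can discount an extreme observation at logarithmic cost, after which other observations become influential. We therefore set aside several disjoint layers of observations, each of which controls all the remaining ones.

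Fix an integer $k\ge2$. Let $f_1,\dots,f_J$ be functions whose linear span contains every monomial of degree at most $k$ in the coordinates of $g(\cdot,\theta)$, for every $\theta$. The monomials in $h$ give $J=\binom{s-1+k}{k}$. If $g$ is a polynomial of degree $D$ in $\theta$, we may instead use the coefficients of the monomials in $g$, and then
\begin{equation}\label{Jpoly}
J\le\binom{r+k}{k}\binom{p+kD}{p}.
\end{equation}

A summary consists of a set $\cE$ of observations with weight one and a pool $\cP$ of observations with positive weights. Algorithm \ref{alg} reduces it to at most $2sM+J$ observations, where $M$ is the number of layers.

\begin{algorithm}[t]
\caption{\quad Reduction of a CEL summary.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} A summary $(\cE,\cP)$; the number $M$ of layers.
\STATE Repeat $M$ times, or until $\cE$ is used up. Among the members of $\cE$ not yet in a layer, select a layer $\cB$ of at most $2s$ members such that each of the others, $x$, satisfies
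\begin{equation}\label{layer}
\{v^\top h(x)\}^2\le3\sum_{b\in\cB}\{v^\top h(b)\}^2\quad\text{for all }v\in\R^s.
\end{equation}
\STATE Move the members of $\cE$ that are in no layer to $\cP$, with weight one.
\STATE While $\cP=\{x_j\}$ has more than $J$ members, find $c\ne0$ with $\sum_jc_jf_l(x_j)=0$ for all $l$. Subtract from the weight vector the largest multiple of $c$ that keeps it nonnegative, and delete the members of weight zero.
\STATE {\bf Output:} $(\cE,\cP)$.
\end{algorithmic}
\end{algorithm}

Lemma \ref{l:layer} in the Appendix shows how to find a layer. To process a data set, start from the empty summary, add up to $2sM+J$ new observations to $\cE$, apply Algorithm \ref{alg}, and repeat. If the final summary has observations $x_j$ and weights $w_j$, the CEL function is
\[
\ell_C(\theta)=\sup_\lambda\sum_{j}w_j\log\{1+\lambda^\top g(x_j,\theta)\}.
\]

\begin{theorem}\label{t:main}
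Assume Condition 1. Let $T\ge1$, $0<\rho\le1/2$ and $k\ge2$ satisfy $\eps:=32T\rho^{k-1}<1/2$, and take $M=\lceil72T/\rho^2\rceil$. For every $N$ and every data set, in any order, the CEL summary has at most
\[
n=2sM+J
\]
observations, its weights sum to $N$, and $\Delta_T(\ell_C,\ell)\le\eps$. It is computed in one pass, with $N\cdot\mathrm{poly}(n)$ exact arithmetic operations and evaluations of $h,f_1,\dots,f_J$.
\end{theorem}

Small $k$ suits many features: $k=3$ gives $n=O(sT^2/\eps+s^3)$. Large $k$ suits high accuracy: $\rho=1/2$ gives $n=O(sT+\log^{s-1}(T/\eps))$ for fixed $s$. Section \ref{s:opt} gives the best balance.

Higher order properties of EL pass to CEL through \eqref{sandwich}. For example, suppose that the Bartlett-corrected statistic has a distribution function within $O(N^{-2})$ of the chi-square one near the critical value. Then CEL with $\eps\le N^{-2}$, a large fixed $T$ and the same correction has coverage error $O(N^{-2})$.

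For a random sample with more than two moments, a summary of fixed size becomes more accurate as $N$ grows.

\begin{corollary}\label{c:iid}
Assume Condition 1. Let the $X_i$ be independent and identically distributed, with $E\|h(X)\|^q<\infty$ for some $q>2$ and $E\{h(X)h(X)^\top\}$ positive definite. For fixed $T\ge1$, $k\ge2$ and $M\ge0$,
\[
\Delta_T(\ell_C,\ell)=O_p\big(N^{-(k-1)(1/2-1/q)}\big).
\]
\end{corollary}

Estimating functions such as the logistic regression score do not satisfy Condition 1. We cover them under the following conditions, with known $B$ and $\sigma>0$.

\medskip\noindent{\bf Condition 2.} $\Theta=[-1,1]^p$, and every $g(X_i,\cdot)$ extends holomorphically to one fixed complex neighbourhood of $\Theta$, on which its norm is at most $B$.

\medskip\noindent{\bf Condition 3.} $\sum_ig(X_i,\theta)g(X_i,\theta)^\top\succeq\sigma^2I$ for all $\theta\in\Theta$.

\begin{theorem}\label{t:analytic}
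Assume Conditions 2 and 3. Let $T\ge1$, $0<\eps<1/2$ and $\Lambda=T+\log\{NB/(\sigma\eps)\}$. Then CEL, applied to a Chebyshev truncation of $g$ in $\theta$ of degree $O(\Lambda)$, attains $\Delta_T(\ell_C,\ell)\le\eps$ in one pass with $O(\Lambda^{2p+r})$ weights. Here $\ell$ is the EL function of $g$ itself. The constants depend only on $p$, $r$ and the neighbourhood.
\end{theorem}

\section{Two-sample CEL}\label{s:two}

Let $\ell_X$ and $\ell_Y$ be the EL functions of two samples. For the difference $\vartheta$ between their parameters, the two-sample EL function is
\[
\ell_2(\vartheta)=\inf_\theta\{\ell_X(\theta)+\ell_Y(\theta+\vartheta)\}.
\]
Define $\ell_{2,C}$ in the same way from the CEL functions of the two samples. For nonnegative $a$ and $b$, truncating each at $T$ does not change $\min(a+b,T)$. Theorem \ref{t:main} therefore gives the following.

\begin{corollary}
If each sample is summarized as in Theorem \ref{t:main}, then $\Delta_T(\ell_{2,C},\ell_2)\le2\eps$, whatever the two sample sizes are.
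\end{corollary}

\section{Distributed CEL}\label{s:dist}

Suppose that the observations are held on several servers. Each server computes its own summary, with common $M$ and $f_1,\dots,f_J$. Two summaries are merged by taking the union of their sets $\cE$, taking the union of their pools, and applying Algorithm \ref{alg}.

\begin{corollary}\label{c:dist}
The size and error bounds of Theorem \ref{t:main} hold for the merged summary and the EL function of the combined data. This is so for any number of servers, any allocation of the observations and any order of merging.
\end{corollary}

Each server thus sends one message of at most $n$ weighted observations. A server may hold a single observation, and its data need not resemble those of the other servers. Errors do not accumulate, because the moments of the pool are preserved exactly and an observation that is safe to pool stays safe when data are added.

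\section{The optimal number of weights}\label{s:opt}

In this section the parameter is the mean of observations in $\R^d$. Let $n_d(N,T,\eps)$ be the least $n$ with the following property: for every data set of size $N$ there is a measure $\nu$, with at most $n$ atoms and total weight $N$, such that $\Delta_T(\ell_\nu,\ell)\le\eps$. The atoms need not be observations, and $\nu$ may be computed in any way. Put
\[
L=\log(1/\eps),\qquad \kappa=\frac{L}{\log(2+L^d/T)},\qquad \Phi=\min\{N,\ T+\kappa^d\}.
\]

\begin{theorem}\label{t:opt}
For each $d\ge1$ there are positive constants $c,C,\eps_0,N_0$ such that the following hold for all $T\ge1$, $0<\eps\le\eps_0$ and $N\ge N_0$.
\begin{enumerate}
\item[(a)] $n_d(N,T,\eps)\le C\Phi$, and CEL attains this bound.
\item[(b)] If $d\ge4$ or $T\le L^d$, then $n_d(N,T,\eps)\ge c\Phi$.
\item[(c)] If $d\ge4$ or $T\le L^d$, there are at least $\exp(c\Phi L)$ data sets of size $N$ whose EL functions are pairwise more than $2\eps$ apart in $\Delta_T$. They lie in $[-2,2]^d$ and satisfy $\sum_i(X_i-\bar X)(X_i-\bar X)^\top\succeq I$.
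\end{enumerate}
\end{theorem}

By (c), a summary of any form from which $\min(\ell,T)$ can be recovered to within $\eps$ needs at least $c\Phi L$ bits, even for bounded and nondegenerate data. For fixed $T$, $\kappa$ is of order $L/\log L$, which gives the rate in the Introduction. This rate is familiar from the entropy of classes of entire functions \cite{kt}. The theorem also shows that truncation is necessary: for $d\ge4$ and $T\ge N$, a fixed fraction of the $N$ weights is needed.

We finally consider GEL. With $n$ groups of size $m$, the normalized statistic $-m^{-1}\log R_G$ of \cite{wx} is $\ell_\nu$, where $\nu$ puts weight one on each group mean. The next theorem applies to any $n$ points, and hence to any choice of equal groups, including a choice that depends on the data.

\begin{theorem}\label{t:gel}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $d\ge5$, $n\ge n_0$, and let $\nu$ put weight one on each of $n$ points of $\R^d$. Then
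\[
\Delta_1(\ell_\nu,Q)\ge c/n
\]
for every $Q(\mu)=(\mu-\mu_0)^\top V(\mu-\mu_0)$ with $V$ positive definite.
\end{theorem}

Take $Q$ to be half the Wald statistic of the full sample. The distance $\Delta_1$ between GEL and EL is then at least $c/n-\Delta_1(\ell,Q)$. For a random sample with finite nonsingular covariance, $\Delta_1(\ell,Q)\to0$ in probability by the usual quadratic expansion \cite{owen01}. So with a fixed number $n\ge n_0$ of equal groups, GEL does not approach EL as $N\to\infty$, whereas CEL of fixed size does so under the assumptions of Corollary \ref{c:iid}.

The proof explains the role of the dimension. To make $\ell_\nu$ nearly quadratic, the projections of the points must have kurtosis close to $2$, as the semicircle law does. Their average kurtosis is at least $3d/(d+2)$, which exceeds $2$ exactly when $d\ge5$.

\section{Conclusion}\label{s:con}

The principle suggested in \cite{wx} holds in a strong form. Under Condition 1, the part of the EL ratio that is used for inference can be reproduced for every data set by a number of weights that does not grow with $N$. For a mean at a fixed level, CEL uses the smallest possible order of weights.

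Some questions remain. We have not determined $n_d$ when $d\le3$ and $T>L^d$, or the best dependence on $d$. Nonsmooth estimating functions, such as those for quantiles, are not covered. Our results assume exact arithmetic and the constants are not optimized. We have not studied numerical stability or practical running times.

\clearpage
\appendix
\section{Appendix}

Throughout, $\psi(t)=t-1-\log t$ for $t>0$. We use the elementary bounds
\begin{equation}\label{psi}
\psi(e^t)\ge e^{-1}\min(t^2,1),\qquad \psi(e^t)\ge|t|-1 .
\end{equation}
The upper bounds rest on three lemmas. In the second and third, $y_1,\dots,y_N\in\R^r$ have weight one, $\ell$ is their EL function for the mean, and $T\ge1$.

\begin{lemma}\label{l:layer}
Every finite set of vectors in $\R^s$ has a subset $\cB$ of size at most $2s$ such that $(v^\top z)^2\le3\sum_{b\in\cB}(v^\top b)^2$ for all $v$ and all $z$ in the set. It can be found in polynomially many arithmetic operations.
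\end{lemma}

\begin{lemma}\label{l:level}
Suppose that $\ell(\mu)\le T$. Let $H(\lambda)=\sum_i\log\{1+\lambda^\top(y_i-\mu)\}$ and $\mathcal C=\{\lambda:H(\lambda)\ge\ell(\mu)-1\}$.
\begin{enumerate}
\item[(a)] For $\lambda\in\mathcal C$, the numbers $u_i=\lambda^\top(y_i-\mu)$ satisfy $\sum_i\min(u_i^2,1)\le24T$ and $|\log(1+u_i)|\le4T$.
\item[(b)] If $\tilde H:\R^r\to[-\infty,\infty)$ is concave and $|\tilde H-H|\le\eps<1/2$ on $\mathcal C$, then $|\sup\tilde H-\ell(\mu)|\le\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:match}
Let $I\subset\{1,\dots,N\}$ and $0<\rho\le1/2$. Suppose that every affine function $u$ with $\sum_{i=1}^N\min\{u(y_i)^2,1\}\le24T$ satisfies $|u(y_i)|\le\rho$ for $i\in I$. Let $\nu=\sum_iw_i\delta_{y_i}$, where $w_i=1$ for $i\notin I$, and the weights $w_i\ge0$ on $I$ give the same moments of degree at most $k\ge2$ as unit weights on $I$. If $\eps=32T\rho^{k-1}<1/2$, then $\Delta_T(\ell_\nu,\ell)\le\eps$.
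\end{lemma}

\subsection{Proof of Lemma \ref{l:layer}}
\begin{proof}
We use the exchange method of optimal design \cite{fedorov}. Work in the span of the vectors, of dimension $s'$. If there are at most $2s'$ vectors, take them all. Otherwise start with $2s'$ of them that include a basis, and put $S=\sum_{b\in\cB}bb^\top$.

If $z^\top S^{-1}z>3$ for some $z\notin\cB$, add $z$ to $\cB$. This multiplies $\det S$ by more than $4$. The leverages of the $2s'+1$ members sum to $s'$, so one is below $1/2$. Deleting that member multiplies $\det S$ by more than $1/2$. Hence each exchange at least doubles $\det S$. When no exchange is possible, the Cauchy--Schwarz inequality gives the claim.

Let $V$ be the largest volume spanned by $s'$ of the vectors. The greedy basis, which repeatedly takes the vector farthest from the span of those already taken, has volume at least $V/s'!$ \cite{cmi}. By the Cauchy--Binet formula, $\det S\le4^{s'}V^2$ at all times. Starting from the greedy basis, there are thus $O(s\log(s+1))$ exchanges.
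\end{proof}

\subsection{Proof of Lemma \ref{l:level}}
\begin{proof}
(a) Let $\hat\lambda$ maximize $H$. Put $a_i=1+\hat\lambda^\top(y_i-\mu)$ and $\zeta_i=(1+u_i)/a_i$. Since $\sum_i(y_i-\mu)/a_i=0$, we have $\sum_i1/a_i=N$ and $\sum_i\zeta_i=N$. Therefore
\[
\sum_i\psi(1/a_i)=\ell(\mu)\le T,\qquad \sum_i\psi(\zeta_i)=\ell(\mu)-H(\lambda)\le1 .
\]
Now $\log(1+u_i)=\log\zeta_i+\log a_i$, and $\min(|u|,1)\le\min\{|\log(1+u)|,1\}/\log2$ for $u>-1$. The first bound in \eqref{psi} gives
\[
\sum_i\min(u_i^2,1)\le\frac{2e(T+1)}{\log^22}\le24T .
\]
The second gives $|\log(1+u_i)|\le2+(T+1)\le4T$.

(b) Clearly $\tilde H(\hat\lambda)\ge\ell(\mu)-\eps$. Suppose that $\tilde H(\lambda)>\ell(\mu)+\eps$. Then $\lambda\notin\mathcal C$. As $H$ is continuous with values in $[-\infty,\infty)$, the segment from $\hat\lambda$ to $\lambda$ contains a point $\lambda_1$ with $H(\lambda_1)=\ell(\mu)-1$. Thus $\tilde H(\lambda_1)\le\ell(\mu)-1+\eps$. Concavity gives $\tilde H(\lambda_1)\ge\ell(\mu)-\eps$, which contradicts $\eps<1/2$.
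\end{proof}

\subsection{Proof of Lemma \ref{l:match}}
\begin{proof}
First let $\ell(\mu)\le T$, and let $\tilde H$ be the dual objective of $\nu$ in \eqref{dual}. Take $\lambda\in\mathcal C$. By Lemma \ref{l:level}(a) and the hypothesis, $|u_i|\le\rho$ on $I$, and
\[
\sum_{i\in I}w_iu_i^2=\sum_{i\in I}u_i^2\le24T .
\]
For $|u|\le\rho$, the Taylor polynomial of $\log(1+u)$ of degree $k$ has error at most $\frac23\rho^{k-1}u^2$. Its weighted and unweighted sums over $I$ agree. Hence $|\tilde H-H|\le2\cdot\frac23\rho^{k-1}\cdot24T=\eps$ on $\mathcal C$. Lemma \ref{l:level}(b) gives $|\ell_\nu(\mu)-\ell(\mu)|\le\eps$.

Now let $\ell(\mu)>T$. We must show that $\ell_\nu(\mu)\ge T-\eps$. If $\mu$ is outside the affine hull of the data, then $\ell_\nu(\mu)=\infty$. Otherwise the segment from $\bar y$ to $\mu$ contains a point $\mu_1$ with $\ell(\mu_1)=T$. The function $\ell_\nu$ is convex, nonnegative and zero at $\bar y$, so $\ell_\nu(\mu)\ge\ell_\nu(\mu_1)\ge T-\eps$.
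\end{proof}

\subsection{Proof of Theorem \ref{t:main} and Corollaries \ref{c:iid} and \ref{c:dist}}
\begin{proof}
Consider any sequence of insertions, merges and reductions. Let $I$ index the observations that are ever moved to a pool. The constant function lies in the span of the $f_l$, so the vector $c$ in Step 4 has a positive entry and that step is well defined. It preserves the weighted sum of each $f_l$. The final pool is thus supported on $I$, and gives each $f_l$ the same sum as unit weights on $I$. In particular, all the weights sum to $N$. The size bound is clear, and the operation count follows from Lemma \ref{l:layer}.

Fix $\theta$ and put $y_i=g(X_i,\theta)$. Any affine function $u$ of $y_i$ has the form $v^\top h(X_i)$. Let $i\in I$. When $X_i$ was moved, there were $M$ disjoint layers of observations satisfying \eqref{layer} with $x=X_i$. Each such layer contributes at least $\min\{u(y_i)^2/3,1\}$ to $\sum_j\min\{u(y_j)^2,1\}$. These observations belong to the full data set, whether or not they remain in the summary. Hence
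\[
M\min\{u(y_i)^2/3,1\}\le\sum_{j=1}^N\min\{u(y_j)^2,1\}.
\]
If the right side is at most $24T$, the choice of $M$ gives $|u(y_i)|\le\rho$. Lemma \ref{l:match}, evaluated at $\mu=0$, proves Theorem \ref{t:main} and Corollary \ref{c:dist}.

Under the assumptions of Corollary \ref{c:iid}, the Paley--Zygmund inequality gives $\gamma>0$ such that $P\{|v^\top h(X)|\ge\gamma\}\ge2\gamma$ for all unit vectors $v$. These events form a Vapnik--Chervonenkis class. So, with probability tending to one,
\[
\sum_j\min[\{v^\top h(X_j)\}^2,1]\ge\gamma N\min(\gamma^2\|v\|^2,1)\quad\text{for all }v\in\R^s.
\]
A bound of $24T$ on the left side then forces $\|v\|=O(N^{-1/2})$. Since $\max_j\|h(X_j)\|=O_p(N^{1/q})$, Lemma \ref{l:match} applies for all $\theta$ with a common $\rho=O_p(N^{1/q-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{t:analytic}}
\begin{proof}
Let $g_D$ be the Chebyshev expansion of $g$ in $\theta$, truncated at degree $D$ in each coordinate, and let $\ell_D$ be its EL function. The neighbourhood contains a product of Bernstein ellipses. Hence $\|g-g_D\|\le\delta:=CBe^{-cD}$ at all the observations, uniformly on $\Theta$. Conditions 2 and 3 imply $NB/\sigma\ge\sqrt N$, so some $D=O(\Lambda)$ gives
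\[
4N^{3/2}e^{8T}\delta/\sigma\le\eps/2 .
\]
Then both $g$ and $g_D$ satisfy Condition 3 with $\sigma/2$ in place of $\sigma$.

Suppose that $\ell(\theta)\le T$, and apply Lemma \ref{l:level} to $y_i=g(X_i,\theta)$ with $\mu=0$. For $\lambda\in\mathcal C$ we have $e^{-4T}\le1+u_i\le e^{4T}$, and thus $\|\lambda\|\le2\sqrt Ne^{4T}/\sigma$. Replacing $g$ by $g_D$ changes $H(\lambda)$ by at most $2Ne^{4T}\|\lambda\|\delta\le\eps/2$. By Lemma \ref{l:level}(b), $|\ell_D(\theta)-\ell(\theta)|\le\eps/2$. The same argument applies if $\ell_D(\theta)\le T$. Hence $\Delta_T(\ell_D,\ell)\le\eps/2$.

The function $g_D$ satisfies Condition 1 with $s=O(\Lambda^p)$. Apply Theorem \ref{t:main} with $\rho=1/2$ and $k=O(\Lambda)$, so that its error is at most $\eps/2$. Then $sM=O(\Lambda^{p+1})$, and \eqref{Jpoly} gives $J=O(\Lambda^{2p+r})$.
\end{proof}

\subsection{A lemma for the lower bounds}

For an affine function $a$, write $U_\nu(a)=\int\log a\,d\nu$. We first record an identity. Let $\nu=\sum_jw_j\delta_{y_j}$ have total weight $W$, and let
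\[
F(\pi)=\cK_\nu(\pi)+W\log a(\mu_\pi).
\]
Suppose that $\pi$ is a local minimum of $F$ in the open simplex, with $a(\mu_\pi)>0$. Then $Wa(y_j)/a(\mu_\pi)-w_j/\pi_j$ does not depend on $j$. Multiplying by $\pi_j$ and summing shows that it is zero. Therefore
\begin{equation}\label{crit}
a(y_j)>0\ \text{ for all }j,\qquad F(\pi)=U_\nu(a).
\end{equation}

The next lemma shows that an accurate summary must preserve these logarithmic integrals.

\begin{lemma}\label{l:transfer}
There is an absolute constant $c_0>0$ with the following property. Let $\nu_0=\sum_{i=1}^N\delta_{X_i}$ have EL function $\ell$. Let $\nu$ have total weight $N$, with $\Delta_T(\ell_\nu,\ell)\le\delta\le c_0$ and $T\ge1$. Let $a$ be affine and positive at the $X_i$, with
\[
\Psi(a):=\sum_i\psi\{1/a(X_i)\}\le c_0T .
\]
Then $a$ is positive at the atoms of $\nu$, and $|U_\nu(a)-U_{\nu_0}(a)|\le\delta$.
\end{lemma}

\begin{proof}
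Write $a_i=a(X_i)$. For any positive numbers $b_i$,
\begin{equation}\label{scale}
\cK_{\nu_0}\Big(b\Big/\sum_ib_i\Big)=-\sum_i\log b_i+N\log\bar b\le\sum_i\psi(b_i).
\end{equation}
Let $\ell(\mu)<\infty$, with optimal probabilities $p_i$, and put $\zeta_i=Np_ia_i/a(\mu)$. Then $\sum_i\zeta_i=N$, and
\[
G(\mu):=\ell(\mu)+N\log a(\mu)-U_{\nu_0}(a)=\sum_i\psi(\zeta_i)\ge0 .
\]
If $G(\mu)\le1$, then all $\zeta_i\in[e^{-2},e^2]$. For $\zeta$ in this range and all $t>0$,
\[
\psi(\zeta t)=\psi(\zeta)+\psi(t)+(\zeta-1)(t-1)\le C\{\psi(\zeta)+\psi(t)\}.
\]
Indeed, $\psi(t)\ge c\min\{(t-1)^2,|t-1|\}$ and $\psi(\zeta)\ge c(\zeta-1)^2$. Applying \eqref{scale} with $b_i=\zeta_i/a_i$ gives
\begin{equation}\label{margin}
\ell(\mu)\le C\{G(\mu)+\Psi(a)\}\quad\text{whenever }G(\mu)\le1 .
\end{equation}
Let $\mu_a$ be the mean under probabilities proportional to $1/a_i$. Using these probabilities in \eqref{dual} gives $G(\mu_a)=0$, and \eqref{scale} gives $\ell(\mu_a)\le\Psi(a)$.

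Now minimize $F(\pi)=\cK_\nu(\pi)+N\log a(\mu_\pi)$ over the compact set $\{\cK_\nu(\pi)\le T/2\}$. On this set $\ell(\mu_\pi)$ is finite, so $a(\mu_\pi)>0$. Let $\pi^*$ be a minimizer, with mean $\mu^*$. Since $\ell_\nu(\mu_a)\le\ell(\mu_a)+\delta\le T/2$, we have $F(\pi^*)\le U_{\nu_0}(a)+\delta$. Also $\cK_\nu(\pi^*)=\ell_\nu(\mu^*)$, which is within $\delta$ of $\ell(\mu^*)$. Hence
\[
F(\pi^*)\ge U_{\nu_0}(a)+G(\mu^*)-\delta .
\]
It follows that $|F(\pi^*)-U_{\nu_0}(a)|\le\delta$ and $G(\mu^*)\le2\delta$. By \eqref{margin}, $\cK_\nu(\pi^*)\le C(2\delta+c_0T)+\delta$, which is below $T/2$ for small $c_0$. So the constraint is inactive, and \eqref{crit} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:opt}}
\begin{proof}
Constants may depend on $d$. Put $\omega=L^d/T$, so that $\kappa^d=T\omega/\log^d(2+\omega)$.

\medskip\noindent\emph{Step 1: the upper bound.} In Theorem \ref{t:main} take
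\[
\rho=\tfrac12(2+\omega)^{-1/4},\qquad k=2+\Big\lfloor\frac{\log(32T/\eps)}{\log(1/\rho)}\Big\rfloor .
\]
The error is then at most $\eps$. We have $k\le C(\kappa+1+\log T)$, so $J=\binom{d+k}{k}\le C(\kappa^d+T)$. Also $M\le CT\sqrt{2+\omega}\le C(T+\kappa^d)$. The summary is a subset of the data, so it has at most $N$ members. This proves (a).

If $T\le L^d$, then $T\le C\kappa^d$, and it suffices to prove (b) and (c) with $\min(N,\kappa^d)$ in place of $\Phi$. This is done in Steps 2 and 3. If $T>L^d$, then $\kappa^d\le CT$, and it suffices to use $\min(N,T)$. This is done for $d\ge4$ in Steps 4 and 5.

\medskip\noindent\emph{Step 2: on a grid, the EL function determines the moments.} Let $c_1>0$ be small, and put
\[
k=\lfloor\min(c_1\kappa,N^{1/d})\rfloor-1,\qquad Z=\{0,1/k,\dots,1\}^d,\qquad m=(k+1)^d .
\]
For small $\eps_0$ and large $N_0$, the integer $k$ is large and $c\min(N,\kappa^d)\le m\le\min(N,L^d)$. For $t\in[0,\eps^{1/12}]^Z$, let the data set $\nu_t$ consist of the points $z+t_ze_1$, $z\in Z$, and $N-m$ copies of the origin. These data sets satisfy the boundedness and scatter requirements in (c).

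Let $\|P\|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$. The $j$th Lagrange polynomial for the nodes $0,1/k,\dots,1$ has norm at most $(2e)^k\binom kj$. Hence, for $P$ of degree at most $k$ in each variable,
\begin{equation}\label{lagrange}
\|P\|_1\le(4e)^{kd}\max_Z|P| .
\end{equation}
This inequality holds for every positive integer $k$, with the corresponding grid.

We claim that if $\nu$ has total weight $N$ and $\Delta_T(\ell_\nu,\ell_{\nu_t})\le2\eps$, then
\begin{equation}\label{moments}
\Big|\int x^\alpha\,d(\nu_t-\nu)\Big|\le\eps^{1/6}\qquad\text{for }|\alpha|\le2dk+1 .
\end{equation}
The case $\alpha=0$ is trivial. Let $\rho=c_2\min\{1,(T/m)^{1/2}\}$ with $c_2$ small. For $v\in[0,1]^d$ and real $|\xi|\le\rho$, the function $a(x)=1+\xi v^\top x$ has $\Psi(a)\le Cm\rho^2\le c_0T$. By Lemma \ref{l:transfer}, $\rho|v^\top y|<1$ at every atom $y$ of $\nu$, and
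\[
f(\xi)=\int\log(1+\xi v^\top x)\,d(\nu_t-\nu)
\]
satisfies $|f|\le2\eps$ on $[-\rho,\rho]$. Adding the values at $\pm\rho$ gives
\[
\rho^2\int(v^\top y)^2d\nu\le-\int\log\{1-\rho^2(v^\top y)^2\}\,d\nu\le Cm .
\]
The function $f$ is holomorphic for $|\xi|<\rho$. Since $|\log(1+w)-w|\le|w|^2$ for complex $|w|\le1/2$, we get $|f(\xi)-\xi f'(0)|\le Cm$ for $|\xi|\le\rho/2$. Taking $\xi=\rho/2$ bounds $\rho|f'(0)|$ by $Cm$. Thus $|f|\le Cm$ on the disc $|\xi|\le\rho/2$.

In each half of this disc, the real diameter has harmonic measure at least $1/3$ at the points with $|\xi|\le\rho/4$. The two-constants theorem gives $|f|\le Cm\eps^{1/3}$ at these points. By Cauchy's estimate, for $j\ge1$,
\[
\Big|\int(v^\top x)^j\,d(\nu_t-\nu)\Big|\le Cjm\,\eps^{1/3}(4/\rho)^j .
\]
The integral is a polynomial in $v$. Its coefficients are the moments of degree $j$, multiplied by multinomial coefficients. Applying \eqref{lagrange} with $j$ in place of $k$ bounds the left side of \eqref{moments} by $\eps^{1/3}(C/\rho)^{3dk}$. Finally, $m\le L^d$ implies $1/\rho\le C\sqrt{2+\omega}$, so
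\[
3dk\log(C/\rho)\le Ck\log(2+\omega)\le Cc_1L\le L/6
\]
for small $c_1$. This proves \eqref{moments}.

\medskip\noindent\emph{Step 3: the lower bounds on the grid.} Since $k\le c_1L/\log2$, we may assume that each factor $C^k$ below is at most $\eps^{-1/100}$.

Take $t=0$, and suppose that $\nu$ in Step 2 has fewer than $m$ atoms. Some nonzero polynomial $P$, of degree at most $k$ in each variable, vanishes at all of them. Normalize it by $\max_Z|P|=1$. Then \eqref{lagrange} and \eqref{moments} give
\[
1\le\int P^2\,d(\nu_0-\nu)\le(4e)^{2kd}\eps^{1/6}<1 .
\]
This contradiction shows that $n_d\ge m$.

For (c), let $P_z$ be the Lagrange polynomial of $z\in Z$. Put $Q_z(x)=P_z(x)^2(x_1-z_1)$ and $F_z(t)=\int Q_z\,d\nu_t$. We have $\|Q_z\|_1\le C^k$, and $\partial_1Q_z(z')=1\{z=z'\}$ for $z'\in Z$. Therefore
\[
\sum_{z'}\big|\partial F_z/\partial t_{z'}-1\{z=z'\}\big|\le C^k\eps^{1/12}\le1/2 ,
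\]
and so $\max_z|F_z(t)-F_z(t')|\ge\frac12\|t-t'\|_\infty$. If the EL functions of $\nu_t$ and $\nu_{t'}$ are within $2\eps$, then \eqref{moments} bounds this maximum by $C^k\eps^{1/6}<\frac12\eps^{1/7}$. Restricting each $t_z$ to the multiples of $\eps^{1/7}$ thus gives at least $\exp(5mL/84)$ data sets as required.

\medskip\noindent\emph{Step 4: the number of weights on a sphere.} Let $d\ge4$ and $T>L^d$. Put $m_0=c_3\min(N,T)$ and $\gamma=m_0^{-1/(d-1)}$. Let $Z$ now be a maximal $\gamma$-separated subset of the unit sphere. Its size $m$ is of order $m_0$, and is at most $N$ for small $c_3$. A cap of radius $b\ge\gamma/2$ contains at most $C(b/\gamma)^{d-1}$ points of $Z$. Summing over dyadic shells and using $d-1>2$ gives, for every unit vector $v$,
\begin{equation}\label{shell}
\sum_{z\in Z:\ \|z-v\|\ge\gamma/2}\|z-v\|^{-2}\le Cm_0 .
\end{equation}
At most one point of $Z$ is omitted from this sum.

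Put $\eta=c_4/m_0$. We choose $c_4$ small, then $c_3$ small, and then $\eps_0$ and $N_0$ so that $m_0$ is large. For $t\in[0,\eta]^Z$, let $\nu_t$ consist of the points $(1-t_z)z$ and $N-m$ copies of the origin. Each unit vector and its negative are within $\gamma$ of $Z$, so the scatter requirement in (c) holds.

For a unit vector $v$ and $\eta\le\xi\le30\eta$, let $a_{v,\xi}(x)=1-(1-\xi)v^\top x$. It equals one at the origin, and
\begin{equation}\label{alow}
2\ge a_{v,\xi}\{(1-t_z)z\}\ge\max\{\xi,\|z-v\|^2/4\}.
\end{equation}
As $\psi(1/a)\le1/a$ for $a\le2$, \eqref{shell} gives $\Psi(a_{v,\xi})\le1/\eta+Cm_0\le c_0T$. So Lemma \ref{l:transfer} applies to all these functions.

Take $t=0$, and let $\nu$ have total weight $N$ and error at most $\eps$. Positivity of all the $a_{v,\eta}$ shows that every atom $y$ of $\nu$ has $\|y\|<1/(1-\eta)$. Fix $z\in Z$. Define $f_\nu(\xi)=U_\nu(a_{z,\xi})$ and
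\[
S_\nu(\xi)=2f_\nu(2\xi)-f_\nu(\xi)-f_\nu(3\xi).
\]
In $S_{\nu_0}(\xi)$ the point $z$ contributes $\log(4/3)$. The other contributions are nonnegative. By \eqref{shell} and \eqref{alow}, their sum for $\xi\le10\eta$ is at most $C\eta^2\gamma^{-2}m_0\le C\gamma^{d-3}$, which is small. Lemma \ref{l:transfer} now gives
\begin{equation}\label{second}
S_\nu(\eta)\ge1/4,\qquad S_\nu(10\eta)\le1/2 .
\end{equation}

Suppose that every atom of $\nu$ has $1-z^\top y>60\eta$. Then $a_{z,\xi}(y)/(1-z^\top y)\in[0.49,1.51]$ for $\eta\le\xi\le30\eta$. Hence
\[
-f_\nu''(\xi)=\int(z^\top y)^2a_{z,\xi}(y)^{-2}\,d\nu
\]
varies by a factor of at most $10$ on this interval. Since $S_\nu(\xi)=-\xi^2f_\nu''(\xi')$ for some $\xi'\in(\xi,3\xi)$, we get $S_\nu(\eta)\le S_\nu(10\eta)/10$. This contradicts \eqref{second}.

So some atom has $1-z^\top y\le60\eta$, and then $\|y-z\|^2\le123\eta<\gamma^2/4$. Different points of $Z$ require different atoms. Therefore $n_d\ge m$.

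\medskip\noindent\emph{Step 5: the number of data sets on a sphere.} Put $F_z(t)=U_{\nu_t}(a_{z,\eta})$. Direct differentiation, together with \eqref{shell} and \eqref{alow}, gives
\[
\frac{\partial F_z}{\partial t_z}\ge\frac{1}{3\eta},\qquad
\sum_{z'\ne z}\Big|\frac{\partial F_z}{\partial t_{z'}}\Big|\le Cm_0\le\frac1{12\eta}.
\]
Thus $\max_z|F_z(t)-F_z(t')|\ge\|t-t'\|_\infty/(4\eta)$. Restrict each $t_z$ to the multiples of $10\eps\eta$. For distinct $t$ and $t'$, the maximum exceeds $2\eps$. By Lemma \ref{l:transfer}, their EL functions are more than $2\eps$ apart. There are at least $(10\eps)^{-m}\ge\exp(mL/2)$ such data sets, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:gel}}
\begin{proof}
All constants in this proof are absolute, and $n$ is large. By an affine change of coordinates, assume that $Q(\mu)=n\|\mu\|^2/2$. Let $y_1,\dots,y_n$ be the points, and put $\delta=\Delta_1(\ell_\nu,Q)$. We may assume that $\delta\le1/n$.

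Fix $\lambda$ with $n\|\lambda\|^2\le1/4$, and let $a(x)=1+\lambda^\top x$. On $\{Q\le1\}$,
\begin{equation}\label{quad}
Q(\mu)+n\log a(\mu)=\frac n2\big(\|\mu+\lambda\|^2-\|\lambda\|^2\big)+O(1/n).
\end{equation}
Let $\Gamma(\lambda)$ be the minimum of the left side over this set. By \eqref{quad}, every point at which the left side is within $2\delta$ of its minimum has $Q\le1/8+o(1)$.

Minimize $F(\pi)=\cK_\nu(\pi)+n\log a(\mu_\pi)$ over $\{\cK_\nu(\pi)\le1/2\}$. As in the proof of Lemma \ref{l:transfer}, the minimum is within $\delta$ of $\Gamma(\lambda)$, and the mean of a minimizer makes \eqref{quad} at most $\Gamma(\lambda)+2\delta$. The constraint is therefore inactive. By \eqref{crit}, all $1+\lambda^\top y_j$ are positive and
\begin{equation}\label{pot}
\Big|\sum_j\log(1+\lambda^\top y_j)-\Gamma(\lambda)\Big|\le\delta .
\end{equation}
For $b=\|\lambda\|>0$, the minimizer that defines $\Gamma$ is $-z\lambda/b$, where $z(1-bz)=b$ and $z=b+b^3+O(b^5)$. Substitution gives
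\[
\Gamma(\lambda)=-n\{b^2/2+b^4/2+O(b^6)\}.
\]

Let $v$ be uniform on the unit sphere, and put $A_i=E_v\sum_j(v^\top y_j)^{2i}$. Apply \eqref{pot} to $\lambda=\pm\sqrt t\,v$, add the two results, and average over $v$. For $0<t\le1/(4n)$ we obtain
\[
R(t):=\sum_{i\ge1}\frac{A_it^i}{i}=n(t+t^2)+O(\delta+n^{-2}).
\]
Take $t=1/(8n)$. All the $A_i$ are nonnegative, so
\[
A_2t^2\le R(2t)-2R(t),\qquad R(t)-A_1t\le\tfrac12\{R(2t)-2R(t)\}.
\]
Since $R(2t)-2R(t)=2nt^2+O(\delta+n^{-2})$, it follows that
\[
A_2/n\le2+O(n\delta+1/n),\qquad A_1/n\ge1-O(1/n).
\]
On the other hand, $A_1=\sum_j\|y_j\|^2/d$ and $A_2=3\sum_j\|y_j\|^4/\{d(d+2)\}$. For $d\ge5$, the Cauchy--Schwarz inequality gives
\[
\frac{A_2}n\ge\frac{3d}{d+2}\Big(\frac{A_1}n\Big)^2\ge\frac{15}7-O(1/n).
\]
Comparing the two bounds on $A_2/n$ shows that $n\delta\ge c$ for $n\ge n_0$.
\end{proof}

\end{document}
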